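\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Eh}{\overline{\mathbf{E}}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Ind}{\mathbb{I}}
\newcommand{\Loss}{\mathrm{Loss}}
\newcommand{\Lossh}{\overline{\mathrm{Loss}}}
\newcommand{\Inv}{\mathrm{Inv}}
\newcommand{\Supp}{\mathrm{supp}}
\newcommand{\Oracle}{\mathrm{Oracle}}
\newcommand{\Fit}{\mathrm{Fit}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}

\title{The Query Complexity of Avoiding Nonsense in Generative Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A generative model can be kept from producing nonsense by consulting an invalidity oracle during training. Hanneke, Kalai, Kamath and Tzamos showed that $O(M^2\log|Q|/(\eps_1^2\eps_2))$ queries suffice to reach invalidity $\eps_2$ with loss within $\eps_1$ of the best valid model in a class $Q$, for a loss bounded by $M$. We show that the worst-case query complexity is $\Theta(M\log|Q|/(\eps_1\eps_2))$. More generally, when the benchmark may have invalidity $\alpha\le 1/2$, it is $\Theta\big(M\log|Q|/(\eps_1(\eps_2+\alpha\eps_1/M))\big)$. The lower bounds apply to adaptive improper learners, for small $\eps_1/M$ and $\eps_2$ and for $|Q|\ge(M/\eps_1)^4$. The algorithms are efficient given optimization oracles, which for $\alpha>0$ answers a question of the same authors. For convex losses one non-adaptive batch of queries is enough, and for the capped log-loss the dependence on $M$ disappears.
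\end{abstract}

\section{Introduction}

A generative model is usually fit to examples of what it should produce, and sees no examples of what it should avoid. When the data distribution $p$ lies outside the model class $Q$, the best-fitting model may spend much of its mass on nonsense. Feedback on generated examples can repair this. We first discuss why the amount of feedback matters, and then describe the model and our results.

Consider a model trained on programs that compile. The training programs are already on disk, but finding out whether a generated program is acceptable takes a run of the compiler. If the model writes proofs or proposes molecules, each check may take an expert or an experiment. In these cases one wants few checks. One would also like to order them all at once, without retraining in between.

Hanneke, Kalai, Kamath and Tzamos~\cite{HKKT18} formalized this setting. The learner draws samples from $p$ and asks an oracle whether points of its choice are invalid. It must output a distribution, possibly outside $Q$, which is invalid with probability at most $\eps_2$ and whose loss is within $\eps_1$ of the best fully valid member of $Q$. For losses in $[0,M]$, their main theorem achieves this with $O(M^2\eps_1^{-2}\log|Q|)$ samples and
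\[
O\left(\frac{M^2\log|Q|}{\eps_1^2\,\eps_2}\right)
\]
queries, given an oracle for constrained loss minimization. They also study \emph{partial validity}, where the benchmark may have invalidity $\alpha$ and the output $\alpha+\eps_2$. There they assume a convex loss, enumerate $Q$, and make $\tilde O(M^3\eps_1^{-3}\eps_2^{-3}\log^2|Q|)$ queries. They ask whether an optimization oracle can make partial validity computationally efficient.

We determine the query complexity of both problems up to constant factors. It is
\begin{equation}\label{eq:rate}
\Theta\left(\frac{M\log|Q|}{\eps_1\,(\eps_2+\alpha\eps_1/M)}\right).
\end{equation}
In Section~\ref{sec:lower} we prove the lower bound, for $\alpha\le1/2$, small $\eps_1/M$ and $\eps_2$, and class size at least $(M/\eps_1)^4$. It holds for adaptive, improper, computationally unbounded learners, even if they draw a number of samples polynomial in the size of the domain.

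Our first positive result, in Section~\ref{sec:full}, attains \eqref{eq:rate} for $\alpha=0$. It saves a factor $M/\eps_1$ in the main theorem of \cite{HKKT18}, with the same samples, the same oracle and the same access to $Q$. The algorithm is essentially theirs, run with fewer queries per round. The saving comes from analyzing all rounds together.

Our second positive result, in Section~\ref{sec:partial}, is a different algorithm that attains \eqref{eq:rate} for every $\alpha$. From the positive examples alone, it selects $O(M/\eps_1)$ models that jointly represent all of $Q$, and it queries one batch of points from their mixture. The dependence on $1/\eps_2$ is at most linear, although estimating the invalidity of even one model takes on the order of $\alpha/\eps_2^2$ queries. The algorithm runs in polynomial time given two optimization oracles. A variant with more queries needs only loss minimization under one linear constraint. This answers the question of \cite{HKKT18}.

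The rest of Section~\ref{sec:ext} removes the convexity assumption from partial validity, shows that for the capped log-loss the answer is \eqref{eq:rate} with $M$ replaced by $1$, and treats full validity for infinite classes.

\subsection{Related Work}

The closest work is \cite{HKKT18}. Besides the upper bounds above, it gives an exponential lower bound for \emph{proper} learners, which does not apply to improper ones. Rittler and Chaudhuri~\cite{RC24} reduce the number of queries under further assumptions: that $p\in Q$ and the loss is the log-loss, or that the valid region lies in a known VC class. We make neither assumption. We know of no earlier improvement to the bounds of \cite{HKKT18} in the general model.

Related problems have been studied in realizable settings. Hanneke, Mehrotra, Velegkas and Zampetakis~\cite{HMVZ26} characterize learning from positive examples and membership queries with no false positives. Kalavasis, Li and Zampetakis~\cite{KLZ26} give oracle-efficient algorithms for sampling uniformly from an unknown concept. In both, the valid set belongs to a known class, whereas here it is arbitrary.

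Several of our tools come from other areas. The representative models are chosen by the local search for Proportional Approval Voting of Aziz et al.~\cite{AEHLSS18}, with positive examples as voters. Invalidity is estimated by the logarithmic smoothing of Sakhi et al.~\cite{SAAC24}, a relative of implicit exploration in bandits~\cite{Neu15}. Our addition is to shrink the output model so that it absorbs the bias of this estimator, and to show that the voting guarantee bounds the loss from shrinking. For the log-loss we fit a mixture greedily, in the manner of Li and Barron~\cite{LB99}. For infinite classes we use dyadic blocks as in Bentley and Saxe~\cite{BS80}. The lower bound uses a change of measure of the kind familiar from best-arm identification~\cite{MT04}.

\section{Problem Formulation}\label{sec:problem}

We use the model of \cite{HKKT18}. The domain $X$ is countable, and $\Inv:X\to\{0,1\}$ is the indicator of an unknown set $I$ of invalid points. For $f:X\to[0,\infty)$ write $f(S)=\sum_{x\in S}f(x)$, and for a distribution $q$ write $\Inv(q)=q(I)$. The learner can query $\Inv$ at any point and can sample from an unknown $p$ with $\Inv(p)=0$. For a known nonincreasing $L:[0,1]\to[0,M]$, let
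\[
\Loss(q)=\E_{x\sim p}\,L(q(x)).
\]
We write $\Eh$ and $\Lossh$ for averages over a multiset $X_P$ of $P$ samples from $p$.

The class $Q$ is finite with $|Q|\ge2$, except in Section~\ref{sec:infinite}. Given $\alpha\in[0,1]$, let $q^*$ minimize the loss over $\{q\in Q:\Inv(q)\le\alpha\}$, which is assumed nonempty. The learner \emph{succeeds} if its output $\hat q$ satisfies
\[
\Loss(\hat q)\le\Loss(q^*)+\eps_1\qquad\text{and}\qquad\Inv(\hat q)\le\alpha+\eps_2 .
\]
Full validity is the case $\alpha=0$. Unless stated otherwise,
\[
\gamma=\eps_1/M,\qquad \eta=\eps_2+\alpha\gamma,
\]
and we assume $0<\gamma\le1$, $0\le\eps_2\le1$ and $\eta>0$. The rate \eqref{eq:rate} is then $\log|Q|/(\gamma\eta)$.

Let $x^*$ be the first sample from $p$, which is valid. If $f(X)\le1$, let $[f]$ be the distribution obtained from $f$ by adding the missing mass at $x^*$. Then $\Inv([f])=f(I)$ and $\Loss([f])\le\E_pL(f(x))$. When $f\le q$, one samples from $[f]$ by drawing $x\sim q$, keeping it with probability $f(x)/q(x)$, and returning $x^*$ otherwise. Running times count operations on real numbers, including evaluations of $L$.

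\begin{remark}
Let $F$ be a fixed finite set of functions $X\to[0,M]$. Each of the following holds for all $f\in F$ simultaneously, with probability at least $1-\delta$:
\begin{align}
|\Eh f-\E_pf|&\le M\sqrt{\ln(2|F|/\delta)/(2P)},\label{eq:add}\\
\E_pf&\le2\,\Eh f+2M\ln(|F|/\delta)/P.\label{eq:mult}
\end{align}
The first is Hoeffding's inequality with a union bound. For the second, $e^{-u}\le1-u/2$ on $[0,1]$ gives $\E\exp(-P\,\Eh f/M)\le\exp(-P\,\E_pf/(2M))$, and we apply Markov's inequality and a union bound.
\end{remark}

\section{Limits of Improper Learning}\label{sec:lower}

\subsection{Example: Disjoint Blocks}

We start with an informal example for $\alpha=0$. Split a huge domain into $K\approx1/(10\gamma)$ equal blocks, and let $Q$ consist of the uniform distributions on the blocks. Let $p$ be spread evenly over the blocks, on a small hidden set of points. Choose the loss so that spreading unit mass over one or more blocks lowers it by $M/K\approx10\eps_1$, while concentrating the mass further brings no benefit. A successful learner must then spread out most of its mass. If one block is valid and a random $10\eps_2$ fraction of every other block is invalid, the learner has to find the valid block. This takes about $K/\eps_2$ queries.

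To gain the full factor $\log|Q|$ we use many overlapping supports. We also make half of the regions outside the target's support as good as the target, so that finding a good region says little about the target.

\subsection{Impossibility of Learning with Fewer Queries}

\begin{theorem}\label{thm:lower}
There is a constant $c>0$ with the following property. Let $\alpha\in[0,1/2]$, $\gamma\in(0,c]$ and $\eps_2\in[0,c]$, with $\eta=\eps_2+\alpha\gamma>0$, and let $N\ge\gamma^{-4}$ be an integer. There are arbitrarily large finite domains $X$, each with a class $Q$ of at most $N$ distributions and a loss $L$, on which any learner that draws at most $|X|^{1/5}$ samples and succeeds with probability $3/4$ on every instance needs at least
\[
\frac{c\ln N}{\gamma\eta}
\]
queries. The loss can be taken to be either of the following:
\begin{enumerate}
\item[(a)] a convex loss $L(v)=M\max(0,1-v/\tau)$, for any prescribed $M$, with $\eps_1=\gamma M$;
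\item[(b)] the capped log-loss $L(v)=\min(M,\ln(1/v))$, for some $M\le1+\ln|X|$, with $\eps_1=\gamma$.
\end{enumerate}
\end{theorem}

Some limit on the samples is needed, since enough samples from a finite domain reveal almost all of $p$. Our algorithms are far below the limit once $X$ is large.

We fix the parameters and then prove the theorem through three lemmas. Constants are not optimized. Let $K_0=2e^{27}$ and $C=512K_0$, and put
\begin{gather*}
\Delta=C\eta,\qquad\theta_0=(1-\gamma)\alpha,\qquad\theta_1=\theta_0+\Delta,\qquad\kappa=4\Delta^2/\theta_1,\\
K=\left\lfloor\frac{\Delta}{32\gamma\theta_1}\right\rfloor,\qquad t=\left\lfloor\frac{\ln N}{96}\right\rfloor,\qquad s=tK,\qquad n=sK,\qquad k=s/K_0 .
\end{gather*}
For small $c$ we have $\Delta\le1/4$, $\theta_1\le3/4$, $\kappa\le1$ and $t\ge1$. Also $\gamma\theta_1/\Delta\le1/C+\gamma\le2/C$. Hence
\[
4K_0\le\frac{\Delta}{64\gamma\theta_1}\le K\le\frac1\gamma,\qquad k\ge4t,\qquad\frac k\kappa\ge\frac{t}{256K_0\gamma\Delta}\ge\frac{c\ln N}{\gamma\eta}.
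\]
It therefore suffices to defeat a learner that makes at most $m\le k/\kappa$ queries.

\begin{lemma}\label{lem:sets}
There are sets $S_1,\dots,S_N\subseteq[n]$ of size $s$ such that, for every $w\in[0,1]^n$ with $\|w\|_1\le k$, at most $Ne^{-24t}$ indices $i$ have $w(S_i)\ge t$.
\end{lemma}
\begin{proof}
Divide $[n]$ into $s$ groups of size $K$, and let each $S_i$ independently take one uniform element of each group. By rounding up, it suffices to handle the at most $(n+1)^n$ vectors $w\in[0,1]^n$ whose entries are multiples of $1/n$ and which have $\|w\|_1\le k+1\le2k$.

By the Chernoff bound, a sum of independent $[0,1]$ variables with mean at most $\mu<r$ reaches $r$ with probability at most $(e\mu/r)^r$. For fixed $w$ we have $\E\,w(S_i)\le2k/K=e^{-27}t$, so $\Pr[w(S_i)\ge t]\le e^{-26t}$. A second application shows that this happens for at least $r=Ne^{-24t}$ indices with probability at most $e^{-r}$. Now $r\ge N^{3/4}$ and $n=tK^2\le\sqrt N\ln N$. Since $N\ge c^{-4}$, we get $(n+1)^ne^{-r}<1$ for small $c$.
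\end{proof}

Let $X=[n]\times[B]$ for a large integer $B$, and call $\{z\}\times[B]$ the \emph{cell} $z$. Let $q_i$ be uniform on the cells in $S_i$, so that it gives mass $\tau=1/(sB)$ to each of their points. Set $Q=\{q_1,\dots,q_N\}$.

We first study an \emph{ideal experiment}. Each cell is \emph{low} or \emph{high}. Its points receive independent labels $\Inv_0(x)\in\{0,1\}$, with mean $\theta_0$ if it is low and $\theta_1$ if it is high. The learner's samples are independent uniform points of $X$, and its queries are answered by $\Inv_0$. We may assume that it never repeats a query or queries a sampled point, since in a real instance it knows those answers. Under $\PP_0$ the cell types are independent fair coins. Let $\PP_i$ be $\PP_0$ conditioned on all cells of $S_i$ being low. The \emph{transcript} consists of the samples, the learner's randomness and the answers so far. For the output $\hat q$, define
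\[
y_z=\sum_{x\text{ in cell }z}\min(\hat q(x),2\tau),\qquad\text{so that}\quad y_z\le2/s,\quad\|y\|_1\le1 .
\]

Under $\PP_0$ the types remain independent given the transcript, because the likelihood factors over cells. Let $\pi_z$ be the $\PP_0$-posterior probability that $z$ is low, and let $u_z=2\pi_z-1$. Suppose a query in cell $z$ changes $\pi=\pi_z$ to $\pi'$, and put $\bar\theta=\pi\theta_0+(1-\pi)\theta_1$. By Bayes' rule, $\pi'$ equals $\pi\theta_0/\bar\theta$ or $\pi(1-\theta_0)/(1-\bar\theta)$. Under $\PP_0$ it has conditional mean $\pi$ and variance $\pi^2\chi$, and given that $z$ is low it has conditional mean $\pi+\pi\chi$, where
\[
\chi=\frac{(1-\pi)^2\Delta^2}{\bar\theta(1-\bar\theta)}.
\]
Since $\bar\theta\ge(1-\pi)\theta_1$ and $1-\bar\theta\ge1/4\ge\pi(1-\pi)$, we have $\pi\chi\le\kappa/4$. Thus, under $\PP_i$ and conditionally on the past,
\begin{equation}\label{eq:drift}
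\text{a query in $z$ changes $u_z$ by a variable with }
\begin{cases}\text{mean at most }\kappa,&z\in S_i,\\ \text{mean $0$ and variance at most }\kappa,&z\notin S_i.\end{cases}
\end{equation}

\begin{lemma}\label{lem:inside}
$\frac1N\sum_{i=1}^N\PP_i[y(S_i)\ge1/4]\le1/4$.
\end{lemma}
\begin{proof}
Let $J=\lceil1/\kappa\rceil$, so that $\kappa J\le2$. Call a query \emph{early} if it is among the first $J$ in its cell. Fix $i$, and stop the learner as soon as it has received answers to $tJ$ early queries in cells of $S_i$. Let $E_i$ be the event that it is stopped in this way, or that it finishes with $y(S_i)\ge1/4$. This event is determined by the stopped transcript.

The likelihood ratio of $\PP_i$ to $\PP_0$ on the stopped transcript is $\prod_{z\in S_i}2\pi_z=\prod_{z\in S_i}(1+u_z)$. The Kullback--Leibler divergence between its two laws is therefore at most $\E_i\sum_{z\in S_i}u_z$. By \eqref{eq:drift}, early queries contribute at most $\kappa tJ\le2t$ to this expectation. The other queries affect at most $t$ cells of $S_i$, and change each $u_z\in[-1,1]$ by at most $2$ in total. So the divergence is at most $4t$. The variational inequality $\E_iY\le\mathrm{KL}+\ln\E_0e^{Y}$, with $Y=24t\,\Ind[E_i]$, gives
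\begin{equation}\label{eq:dv}
24t\,\PP_i[E_i]\le4t+e^{24t}\,\PP_0[E_i].
\end{equation}

Now consider a complete run, and let $w_z$ be the number of early queries in cell $z$ divided by $J$. Both $w$ and $ky$ lie in $[0,1]^n$ and have $\ell_1$ norm at most $k$. If $E_i$ occurs, then $w(S_i)\ge t$ or $ky(S_i)\ge k/4\ge t$. By Lemma~\ref{lem:sets}, at most $2Ne^{-24t}$ of the events $E_i$ occur in any run. Averaging \eqref{eq:dv} over $i$ yields $\frac1N\sum_i\PP_i[E_i]\le(4t+2)/(24t)\le1/4$.
\end{proof}

\begin{lemma}\label{lem:outside}
Let $\xi_z=1$ for low cells and $\xi_z=-1$ for high cells, and let $W=\sum_{z\notin S_i}y_z\xi_z$. Then $\PP_i[W\ge1/4]\le1/8$.
\end{lemma}
\begin{proof}
Under $\PP_i$ and given the final transcript, the $\xi_z$ with $z\notin S_i$ are independent with means $u_z$. By \eqref{eq:drift}, $\E_i\sum_{z\notin S_i}u_z^2\le\kappa m\le k$. Using Cauchy--Schwarz and $\sum_zy_z^2\le2/s$,
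\[
\E_iW^2\le\E_i\Big[\Big(\sum_{z\notin S_i}y_zu_z\Big)^2+\sum_zy_z^2\Big]\le\frac{2(k+1)}s\le\frac4{K_0}.
\]
Markov's inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
All $o(1)$ terms refer to $B\to\infty$ and are uniform over learners. Draw $i$ uniformly, and draw the types and $\Inv_0$ from $\PP_i$. Independently draw $n_0=\lceil|X|^{1/2}\rceil$ uniform points $x_1,\dots,x_{n_0}$. Let $p$ be their empirical distribution. Let $\Inv$ be $0$ on these points and equal to $\Inv_0$ elsewhere. With probability $1-o(1)$ we have $\Inv(q_i)\le\alpha$: this is certain if $\alpha=0$, and otherwise follows from $\theta_0<\alpha$ and the law of large numbers.

The learner's $P\le|X|^{1/5}$ samples have distinct indices except with probability $P^2/n_0=o(1)$. By symmetry we may then take them to be $x_1,\dots,x_P$. The ideal run on these samples is independent of the remaining $x_j$, so it queries one of them with probability at most $mn_0/|X|=o(1)$. Otherwise it coincides with the real run. We may therefore evaluate the output $\hat q$ of the ideal run on the real instance.

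\emph{Loss.} Both losses have the form $L(v)=M-(\eps_1/\gamma)\,g(v/\tau)$. In case (a), $g(u)=\min(u,1)$. In case (b) we take $M=1+\ln(1/\tau)$, and $g(u)=\max(0,1+\ln u)$. In both cases $g(0)=0$, $g(1)=1$ and $g(u)\le(u+\min(u,2))/2$. Since $\tau|X|=K$, the average of $g(q_i(x)/\tau)$ over $X$ is $1/K$, and that of $g(\hat q(x)/\tau)$ is at most $(1+\|y\|_1)/(2K)$. All but $P$ of the $x_j$ are independent of $(\hat q,i)$, and $MP/n_0$ and $M/\sqrt{n_0}$ are $o(1)$. By Chebyshev's inequality, with probability $1-o(1)$,
\[
\Loss(\hat q)-\Loss(q_i)\ge\frac{\eps_1}{\gamma}\cdot\frac{1-\|y\|_1}{2K}-o(1).
\]
As $2\gamma K\le\Delta/(16\theta_1)$, for large $B$ success then requires
\begin{equation}\label{eq:spread}
\|y\|_1\ge1-\frac{\Delta}{8\theta_1}\ge\frac78 .
\end{equation}

\emph{Invalidity.} We have $\Inv(\hat q)\ge\sum_x\min(\hat q(x),2\tau)\Inv_0(x)-2\tau n_0$. Given the types and the transcript, the labels of unqueried points are independent with their original means. Their contribution to the sum has variance at most $2\tau$, and the queried points carry weight at most $2\tau m$. So with probability $1-o(1)$,
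\[
\Inv(\hat q)\ge\theta_0\|y\|_1+\Delta\sum_{z\text{ high}}y_z-o(1),\qquad\text{where}\quad\sum_{z\text{ high}}y_z=\frac{\|y\|_1-y(S_i)-W}2 .
\]
By Lemmas~\ref{lem:inside} and~\ref{lem:outside}, with probability at least $5/8$ both $y(S_i)$ and $W$ are below $1/4$. If \eqref{eq:spread} also holds, then
\[
\Inv(\hat q)\ge\theta_0-\frac\Delta8+\frac{3\Delta}{16}-o(1)>\theta_0+\eta=\alpha+\eps_2 .
\]
Thus with probability at least $5/8-o(1)$, we have $\Inv(q_i)\le\alpha$ and the learner fails. For large $B$, some fixed admissible instance makes it fail with probability more than $1/2$.
\end{proof}

\section{Query-Optimal Improper Learning}\label{sec:full}

In this section $\alpha=0$. We match Theorem~\ref{thm:lower}(a) under exactly the assumptions of the main theorem of \cite{HKKT18}.

\subsection{Algorithm}

Let $\Oracle(X_P,X_N)$ return a minimizer of $\Lossh$ among the $q\in Q$ whose support avoids $X_N$. The following is Algorithm~1 of \cite{HKKT18} without its early exit.

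\begin{algo}[Full validity]\label{alg:full}\leavevmode
\begin{enumerate}
\item Draw $P$ samples $X_P$ from $p$, and start with $X_N=\emptyset$.
\item For $i=1,\dots,R$: let $q^i=\Oracle(X_P,X_N)$, query $T$ independent samples from $q^i$, and add the invalid ones to $X_N$.
\item Let $f_i$ equal $q^i$ on $\bigcup_{j>i}\Supp(q^j)$ and $0$ elsewhere. Return $[f_i]$ for a uniformly random $i\in[R]$.
\end{enumerate}
\end{algo}

The analysis in \cite{HKKT18} makes each term $q^i(\Supp(q^j)\cap I)$ smaller than $\eps_2/R$, which forces $T$ to grow with $R$. But $q^j$ has survived the queries of \emph{all} earlier rounds. This bounds the sum of these terms over $i$ directly, and lets $T$ be independent of $R$.

\subsection{Analysis}

\begin{theorem}\label{thm:full}
With
\[
P=\Theta\left(\frac{M^2}{\eps_1^2}\log|Q|\right),\qquad R=\left\lceil\frac{32M}{\eps_1}\right\rceil,\qquad T=\left\lceil\frac{16\ln(16|Q|)}{\eps_2}\right\rceil,
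\]
Algorithm~\ref{alg:full} succeeds with probability at least $3/4$ and makes $O\big(\frac{M\log|Q|}{\eps_1\eps_2}\big)$ queries. It runs in time polynomial in $M/\eps_1$, $1/\eps_2$ and $\log|Q|$ if calling $\Oracle$, sampling from its outputs and testing membership in their supports have unit cost.
\end{theorem}

The theorem follows from two lemmas, one for the invalidity and one for the loss.

\begin{lemma}\label{lem:full-inv}
With probability at least $7/8$, $\Inv(\hat q)\le\eps_2$.
\end{lemma}
\begin{proof}
For $q\in Q$ and $0\le j\le R$, let
\[
Y_j(q)=\Ind[\Supp(q)\cap X_N=\emptyset\text{ after round }j]\cdot\exp\Big(T\sum_{i\le j}q^i(\Supp(q)\cap I)\Big).
\]
The value $v=q^j(\Supp(q)\cap I)$ is determined before the samples of round $j$ are drawn. They all miss $\Supp(q)\cap I$ with probability $(1-v)^T\le e^{-Tv}$. So $Y_j(q)$ is a nonnegative supermartingale starting at $1$. By Ville's maximal inequality, it ever reaches $16|Q|$ with probability at most $1/(16|Q|)$. With probability at least $15/16$ this happens for no $q$. Since $\Supp(q^j)$ avoids $X_N$ after round $j-1$, the bound $Y_{j-1}(q^j)<16|Q|$ gives
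\begin{equation}\label{eq:sum}
\sum_{i<j}q^i(\Supp(q^j)\cap I)\le\frac{\eps_2}{16}\qquad\text{for all }j\in[R].
\end{equation}
Exchanging the order of summation,
\[
\frac1R\sum_if_i(I)\le\frac1R\sum_j\sum_{i<j}q^i(\Supp(q^j)\cap I)\le\frac{\eps_2}{16}.
\]
By Markov's inequality, a random $i$ has $f_i(I)>\eps_2$ with probability at most $1/16$.
\end{proof}

\begin{lemma}[{\cite[Lemma 2]{HKKT18}}]\label{lem:full-loss}
With probability at least $7/8$, $\Loss(\hat q)\le\Loss(q^*)+\eps_1$.
\end{lemma}
\begin{proof}
We recall the argument. By \eqref{eq:add}, with probability at least $15/16$ all empirical losses are accurate to $\eps_1/4$. As $q^*$ is feasible in every call, $\Loss(q^i)\le\Loss(q^*)+\eps_1/2$ for all $i$. The sets $U_i=\Supp(q^i)\setminus\bigcup_{j>i}\Supp(q^j)$ are disjoint, so a random $i$ has $p(U_i)\le16/R$ with probability at least $15/16$. Then $\Loss([f_i])\le\Loss(q^i)+Mp(U_i)\le\Loss(q^*)+\eps_1$.
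\end{proof}

\section{Extensions}\label{sec:ext}

\subsection{Partial Validity}\label{sec:partial}

Now let $\alpha\in[0,1]$ be arbitrary. A single invalid point no longer rules out a model, so we soften the constraint in the oracle. Given a multiset $X_N$ with positive weights $w_x$ and a budget $b$, let $\Oracle_\phi$ solve
\[
\min_{q\in Q}\ \Lossh(q)\qquad\text{subject to}\qquad\sum_{x\in X_N}\phi(w_xq(x))\le b,
\]
or report infeasibility. We write $\Oracle_{\log}$ for $\phi(u)=\ln(1+u)$ and $\Oracle_{\rm lin}$ for $\phi(u)=u$. At $b=0$ both are the oracle of Section~\ref{sec:full}. We also use unconstrained minimization with example-dependent losses: $\Fit$ minimizes $\sum_{x\in X_P}\ell_x(q(x))$ over $Q$, for explicitly given bounded nonincreasing functions $\ell_x$. None of these oracles has access to $\Inv$.

\subsubsection{Algorithm}

The algorithm builds a list of $R$ models, with sum $\sigma$, and queries points from $\sigma/R$. These queries say little about a model $q$ where $q$ is much larger than $\sigma$. We therefore replace $q$ by
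\[
h_q(x)=\frac{q(x)\sigma(x)}{q(x)+\sigma(x)}\le q(x)\qquad(\text{with }0/0=0).
\]
The list is chosen so that this costs little loss for every $q\in Q$.

Let $G_q(x)=L(0)-L(q(x))\in[0,M]$ be the \emph{gain} of $q$ at $x$. For a list $A$ of models, with repetitions allowed, let $k_A(x,u)$ count the members whose gain at $x$ exceeds $u$. With $H(k)=\sum_{j=1}^k1/j$, define
\[
\psi_A(x)=\int_0^MH(k_A(x,u))\,du,\qquad D_A(q,x)=\psi_{A+q}(x)-\psi_A(x)=\int_0^{G_q(x)}\frac{du}{1+k_A(x,u)} .
\]
Both are computed by sorting the gains. Since $D_A(q,x)\in[0,M]$ is a nondecreasing function of $q(x)$, one call to $\Fit$ maximizes $\Eh D_A(q,x)$ over $Q$.

\begin{algo}[Partial validity with one batch of queries]\label{alg:partial}\leavevmode
\begin{enumerate}
\item Draw $P$ samples $X_P$ from $p$. Let $A$ consist of $R$ copies of any member of $Q$.
\item While some $q\in Q$ has $\Eh D_A(q,x)>2M/R$, \emph{swap} it in: append $q$ to $A$, then delete the member whose deletion lowers $\Eh\psi_A$ the least.
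\item Let $\sigma=\sum_{q\in A}q$. Query $RT$ independent samples from $\sigma/R$, and let $X_N$ be the multiset of invalid ones.
\item Using $\Oracle_{\log}$, let $\bar q$ minimize $\Lossh(q)$ subject to
\[
Z(q):=\sum_{x\in X_N}\ln\Big(1+\frac{q(x)}{\sigma(x)}\Big)\le\Big(\alpha+\frac\eta8\Big)T .
\]
If no model is feasible, report failure.
\item Return $\hat q=[(1-\gamma/4)\,h_{\bar q}]$.
\end{enumerate}
\end{algo}

\subsubsection{Analysis}

\begin{theorem}\label{thm:partial}
Let $L$ be convex and $\delta\in(0,1)$. With
\[
P=\Theta\left(\frac{M^2}{\eps_1^2}\log\frac{|Q|}\delta\right),\qquad R=\left\lceil\frac{32M}{\eps_1}\right\rceil,\qquad T=\left\lceil\frac{8\ln(4|Q|/\delta)}{\eta}\right\rceil,
\]
Algorithm~\ref{alg:partial} succeeds with probability at least $1-\delta$. It makes one batch of
\[
O\left(\frac{M\log(|Q|/\delta)}{\eps_1(\eps_2+\alpha\eps_1/M)}\right)
\]
queries, $O(R\log R)$ calls to $\Fit$, and one call to $\Oracle_{\log}$. It runs in time polynomial in $P$, $R$ and $T$ if oracle calls, sampling from the returned models and evaluating their probabilities have unit cost.
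\end{theorem}

We use four lemmas. The first bounds the length of the search and follows \cite{AEHLSS18}. The second controls the invalidity, and the last two control the loss.

\begin{lemma}\label{lem:swaps}
Any sequence of swaps as in Step 2 has length at most $RH(R)$.
\end{lemma}
\begin{proof}
Let $A'$ be the list of length $R+1$ after appending. Fix $(x,u)$ with $k=k_{A'}(x,u)\ge1$. Exactly $k$ of the possible deletions lower $H(k)$, each by $1/k$. So the decreases in $\Eh\psi$ caused by the $R+1$ possible deletions sum to at most $M$, and the smallest is at most $M/(R+1)$. Each swap thus raises $\Eh\psi_A$ by more than $M/R$, while $0\le\Eh\psi_A\le MH(R)$.
\end{proof}

\begin{lemma}\label{lem:est}
Fix any $\sigma\ge0$ of total mass $R$, and draw $X_N$ as in Step 3. For every distribution $q$,
\[
\E\,e^{Z(q)}\le e^{Tq(I)}\qquad\text{and}\qquad\E\,e^{-Z(q)}\le e^{-Th_q(I)}.
\]
Consequently, $q^*$ is feasible in Step 4 except with probability $e^{-\eta T/8}$, and every feasible $q\in Q$ has $h_q(I)\le\alpha+\eta/4$ except with probability $|Q|e^{-\eta T/8}$.
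\end{lemma}
\begin{proof}
Let $I'=I\cap\Supp(\sigma)$. By independence of the $RT$ samples,
\begin{align*}
\E\,e^{Z(q)}&=\Big(1+\sum_{x\in I'}\frac{\sigma(x)}R\cdot\frac{q(x)}{\sigma(x)}\Big)^{RT}\le e^{Tq(I)},\\
\E\,e^{-Z(q)}&=\Big(1-\sum_{x\in I'}\frac{\sigma(x)}R\cdot\frac{q(x)}{q(x)+\sigma(x)}\Big)^{RT}\le e^{-Th_q(I)} .
\end{align*}
By Markov's inequality, each of the events $Z(q^*)>(\alpha+\eta/8)T$ and $Th_q(I)>Z(q)+\eta T/8$ has probability at most $e^{-\eta T/8}$. Take a union bound over $q$ for the second.
\end{proof}

\begin{lemma}\label{lem:rank}
Fix a list $A$ of length $R$ with sum $\sigma$, a model $q$ and a point $x$. Let $q_{(k)}(x)$ be the $k$th largest mass that members of $A$ give to $x$, and $0$ for $k>R$. Let $\nu$ be a random positive integer with $\Pr[\nu>k]=1/(k+1)$, and let $f=\min(q(x),q_{(\nu)}(x))$. Then for every nonincreasing $L$,
\[
\E f\le h_q(x)\qquad\text{and}\qquad\E L(f)=L(q(x))+D_A(q,x).
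\]
If $L$ is convex, it follows that $L(h_q(x))\le L(q(x))+D_A(q,x)$.
\end{lemma}
\begin{proof}
The case $q(x)=0$ is trivial. Otherwise let $r(v)$ count the members of $A$ whose mass at $x$ exceeds $v$, so that $\int_0^\infty r(v)\,dv=\sigma(x)$. Since $r\mapsto r/(r+1)$ is increasing and concave,
\[
\E f=\int_0^{q(x)}\Pr[\nu\le r(v)]\,dv=\int_0^{q(x)}\frac{r(v)}{r(v)+1}\,dv\le q(x)\,\frac{\sigma(x)/q(x)}{\sigma(x)/q(x)+1}=h_q(x).
\]
Gain is nondecreasing in mass. So for $u\ge0$, the gain of the mass $q_{(\nu)}(x)$ is at most $u$ exactly when $\nu>k_A(x,u)$. Hence
\[
L(f)-L(q(x))=\int_0^{G_q(x)}\Ind[\nu>k_A(x,u)]\,du,
\]
whose expectation is $D_A(q,x)$. For convex $L$, monotonicity and Jensen's inequality give $L(h_q(x))\le L(\E f)\le\E L(f)$.
\end{proof}

\begin{lemma}\label{lem:gen}
For every nonincreasing $L$, the following holds with probability at least $1-\delta/2$. Every list $A\in Q^R$ and every $q\in Q$ with $\Lossh(q)\le\Lossh(q^*)$ and $\Eh D_A(q,x)\le2M/R$ satisfy
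\[
\Loss(q)\le\Loss(q^*)+\eps_1/4\qquad\text{and}\qquad\E_pD_A(q,x)\le\eps_1/4 .
\]
\end{lemma}
\begin{proof}
By \eqref{eq:add}, all empirical losses are accurate to $\eps_1/8$ except with probability $\delta/4$. This gives the first claim. For the second, apply \eqref{eq:mult} to the at most $|Q|^{R+1}$ functions $D_A(q,\cdot)$. Except with probability $\delta/4$, every pair in the statement satisfies
\[
\E_pD_A(q,x)\le\frac{4M}R+\frac{2M\big((R+1)\ln|Q|+\ln(4/\delta)\big)}P\le\frac{\eps_1}8+\frac{\eps_1}8 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:partial}]
The resource bounds follow from Lemma~\ref{lem:swaps}. The measure $\sigma$ is fixed before any query is drawn, so the conclusions of Lemmas~\ref{lem:est} and~\ref{lem:gen} hold together with probability at least $1-\delta$. Then
\[
\Inv(\hat q)\le\Big(1-\frac\gamma4\Big)\Big(\alpha+\frac\eta4\Big)\le\alpha-\frac{\alpha\gamma}4+\frac\eta4\le\alpha+\eps_2 .
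\]
Since $q^*$ is feasible and Step 2 has ended, Lemma~\ref{lem:gen} applies to $(A,\bar q)$. Convexity gives $L((1-\gamma/4)v)\le L(v)+\gamma M/4$. By Lemma~\ref{lem:rank},
\[
\Loss(\hat q)\le\Loss(\bar q)+\E_pD_A(\bar q,x)+\eps_1/4\le\Loss(q^*)+\eps_1 .\qedhere
\]
\end{proof}

If more queries are allowed, one linear constraint is all the optimization we need. The next theorem and the remaining ones are proved in Appendix~\ref{app}.

\begin{theorem}\label{thm:linear}
Let $L$ be convex. There is a learner whose only optimization oracle is $\Oracle_{\rm lin}$ and which succeeds with probability at least $3/4$, using $O(\gamma^{-2}\log|Q|)$ samples and
\[
O\left(\frac{\log|Q|}{\gamma^2\eta}\Big(1+\frac\alpha\eta\Big)\log^3\frac2\gamma\right)
\]
queries. Under the cost assumptions of Theorem~\ref{thm:partial}, it runs in time polynomial in $1/\gamma$, $1/\eta$ and $\log|Q|$.
\end{theorem}

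\subsection{Other Losses}

Without convexity, slightly shrinking every probability can be very costly. We can instead shrink a few probabilities by a lot, using the random rank of Lemma~\ref{lem:rank}.

\begin{theorem}\label{thm:monotone}
For every nonincreasing $L:[0,1]\to[0,M]$ and every $\alpha$, there is a learner that succeeds with probability at least $3/4$, using $O(\gamma^{-2}\log|Q|)$ samples and $O(\log|Q|/(\gamma\eta))$ queries in two batches. It runs in polynomial time with the oracles and cost assumptions of Theorem~\ref{thm:partial}.
\end{theorem}

For the capped log-loss, shrinking is much cheaper than the range $M$ suggests. The following query bound does not depend on $M$, and it matches Theorem~\ref{thm:lower}(b).

\begin{theorem}\label{thm:log}
Let $L(v)=\min(M,\ln(1/v))$ with $\eps_1\le1\le M$. There is a learner that succeeds with probability at least $1-\delta$, using
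\[
O\left(\frac{M(M+\log(1/\eps_1))}{\eps_1^2}\log\frac{|Q|}\delta\right)\text{ samples and one batch of }\ O\left(\frac{\log(|Q|/\delta)}{\eps_1(\eps_2+\alpha\eps_1)}\right)\text{ queries.}
\]
It runs in polynomial time with the oracles and cost assumptions of Theorem~\ref{thm:partial}.
\end{theorem}

\subsection{Infinite Families of Distributions}\label{sec:infinite}

Let $\alpha=0$ and let $Q$ be infinite, with supports of VC dimension at most $d$, where $d\ge1$. As in \cite{HKKT18}, assume that the minima defining $q^*$ and $\Oracle$ are attained. Let $P_0$ be any sample size at which all empirical losses are accurate to $\eps_1/4$ with probability $15/16$. Theorem~5 of \cite{HKKT18} bounds $P_0$ through the fat-shattering dimension and uses $O(dM^2\eps_1^{-2}\eps_2^{-1}\log(1/\eps_2))$ queries. The union bound in Lemma~\ref{lem:full-inv} is no longer available, but resampling from earlier rounds recovers our saving up to logarithmic factors.

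\begin{theorem}\label{thm:vc}
A variant of Algorithm~\ref{alg:full}, with the same oracle and the same access to $Q$, succeeds with probability at least $3/4$ using $P_0$ samples, $O(M/\eps_1)$ oracle calls and
\[
O\left(\frac{dM}{\eps_1\eps_2}\log^2\frac{2M}{\eps_1}\,\log\frac{2M}{\eps_1\eps_2}\right)
\]
queries.
\end{theorem}

A family of $2^d$ sets has VC dimension at most $d$. So in the parameter range of Theorem~\ref{thm:lower}, this is optimal up to the logarithmic factors once $d\ge4\log_2(M/\eps_1)$. We do not know whether those factors are needed, and we have not determined the query complexity of partial validity for infinite families.

\appendix
\section{Proofs for the Extensions}\label{app}

\subsection{Proof of Theorem~\ref{thm:linear}}

Take $\delta=1/4$ and keep $P$ and $R$ from Theorem~\ref{thm:partial}. Set
\[
S=\lceil RH(R)\rceil+1,\qquad V=\left\lceil\Big(1+\frac{8\alpha}\eta\Big)\ln\frac{4S}\delta\right\rceil,\qquad T=\left\lceil\frac8\eta\ln\frac{4SV|Q|}\delta\right\rceil .
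\]
After Step 1 of Algorithm~\ref{alg:partial}, proceed in rounds. A round consists of $V$ independent trials with the current list $A$. Each trial performs Step 3 afresh and calls $\Oracle_{\rm lin}$ with the constraint
\[
\sum_{x\in X_N}\frac{q(x)}{\sigma(x)}\le\Big(\alpha+\frac\eta8\Big)T .
\]
Let $\bar q$ have the smallest empirical loss among the models returned in the round, and report failure if there are none. If $\Eh D_A(\bar q,x)>2M/R$, swap $\bar q$ in and start a new round. Otherwise go to Step 5. By Lemma~\ref{lem:swaps} there are at most $S$ rounds. The number of queries is at most $SVRT$, which is within the stated bound because $\alpha/\eta\le1/\gamma$.

Condition on the history before a trial. For $q^*$, the left side of the constraint has mean at most $\alpha T$. By Markov's inequality, $q^*$ is feasible with probability at least $\eta/(8\alpha+\eta)$. So except with probability $\delta/4$, it is feasible in some trial of every round, and then $\Lossh(\bar q)\le\Lossh(q^*)$ in every round.

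Since $\ln(1+u)\le u$, any model satisfying the linear constraint also satisfies the constraint of Step 4. By Lemma~\ref{lem:est} and a union bound over the trials, the final $\bar q$ has $h_{\bar q}(I)\le\alpha+\eta/4$ except with probability $\delta/4$. Lemma~\ref{lem:gen} is uniform over lists, so it applies to the final pair $(A,\bar q)$. The two displays in the proof of Theorem~\ref{thm:partial} now show that the learner succeeds. \qed

\subsection{Proof of Theorem~\ref{thm:monotone}}

We obtain excess loss at most $13\eps_1$. Replacing $\eps_1$ by $\eps_1/13$ changes the bounds only by constant factors.

Run Steps 1--4 of Algorithm~\ref{alg:partial} with $\delta=1/16$. Lemmas~\ref{lem:swaps}, \ref{lem:est} and~\ref{lem:gen} do not use convexity. So with probability at least $15/16$,
\[
\Loss(\bar q)\le\Loss(q^*)+\eps_1/4,\qquad\E_pD_A(\bar q,x)\le\eps_1/4,\qquad h_{\bar q}(I)\le\alpha+\eta/4 .
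\]
Fix such an outcome.

Let $\rho=\eta^2/(256(\alpha+\eta))$, and call $x$ \emph{heavy} if $\bar q(x)>\rho$. There are at most $1/\rho\le512/(\gamma\eta)$ heavy points. With probability at least $15/16$, all of them appear among $\lceil\rho^{-1}\ln(16/\rho)\rceil$ draws from $\bar q$. The second batch queries the distinct heavy points so found.

Next take pairwise independent ranks $(\nu_x)_{x\in X}$, each equal to $\infty$ with probability $\gamma/2$ and otherwise distributed as $\nu$ in Lemma~\ref{lem:rank}. For a short description, encode points as integers, draw independent uniform $V_0,V_1\in[0,1]$, and compute $\nu_x$ from $(V_0+xV_1)\bmod1$. These values are uniform and pairwise independent. Put $f(x)=\min(\bar q(x),q_{(\nu_x)}(x))$, with $q_{(\infty)}=0$. Let $f'$ be $f$ set to zero on the heavy points found to be invalid, and return $[f']$.

By Lemma~\ref{lem:rank}, the nonnegative random variable $\E_p[L(f(x))-L(\bar q(x))]$ has mean at most $\eps_1/4+\gamma M/2=3\eps_1/4$. It is thus at most $12\eps_1$ with probability at least $15/16$. Since $f'=f$ on $\Supp(p)$, we then have $\Loss([f'])\le\Loss(q^*)+13\eps_1$.

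Let $Y$ be the sum of $f(x)$ over the invalid points that are not heavy. By Lemma~\ref{lem:rank} and pairwise independence,
\[
\E Y\le(1-\gamma/2)(\alpha+\eta/4),\qquad\mathrm{Var}(Y)\le\rho\,\E Y\le\eta^2/256 .
\]
By Chebyshev's inequality, with probability at least $15/16$,
\[
Y\le\E Y+\eta/4\le\alpha-\alpha\gamma/2+\eta/2\le\alpha+\eps_2 .
\]
If all heavy points were found, then $\Inv([f'])=Y$. The four failure probabilities sum to $1/4$. \qed

\subsection{Proof of Theorem~\ref{thm:log}}

In this proof put $\gamma=\eps_1$, $\eta=\eps_2+\alpha\eps_1$, $R=\lceil64/\eps_1\rceil$ and $\tau=e^{-M}$. For a measure $\sigma$ of mass $R$, the cost of shrinking $q$ at $x$ is $C_\sigma(q,x)=L(h_q(x))-L(q(x))\in[0,M]$. It is $0$ if $q(x)\le\tau$, and otherwise equals $\ln\min\big(q(x)/\tau,\,1+q(x)/\sigma(x)\big)$. It is therefore nondecreasing in $q(x)$, so $\Fit$ can maximize $\Eh C_\sigma(q,x)$. Moreover,
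\begin{equation}\label{eq:logcost}
C_\sigma(q,x)\le\ln\Big(1+\frac{q(x)}{\max(\tau,\sigma(x))}\Big)\le2\ln\Big(1+\frac{q(x)}{\tau+\sigma(x)}\Big).
\end{equation}

Start with $\sigma=Rq$ for any $q\in Q$. While some $q\in Q$ has $\Eh C_\sigma(q,x)>\eps_1/16$, replace $\sigma$ by $\frac R{R+1}(\sigma+q)$, which again has mass $R$. Then run Steps 3--5 of Algorithm~\ref{alg:partial} with this $\sigma$ and $T=\lceil8\ln(4|Q|/\delta)/\eta\rceil$. This makes $RT$ queries, as claimed.

The potential $\Eh\ln(\tau+\sigma(x))$ lies in $[-M,\ln(R+1)]$. By \eqref{eq:logcost}, each update raises it by at least
\[
\Eh\ln\Big(1+\frac{q(x)}{\tau+\sigma(x)}\Big)-\ln\frac{R+1}R\ge\frac{\eps_1}{32}-\frac1R\ge\frac{\eps_1}{64}.
\]
So there are at most $S=\lceil64(M+\ln(R+1))/\eps_1\rceil$ updates. As $\sigma$ is determined by the sequence of models chosen, there are at most $|Q|^{S+3}$ possible pairs $(\sigma,q)$.

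With the stated sample size, \eqref{eq:mult} shows that the final $\sigma$ has $\E_pC_\sigma(q,x)\le\eps_1/4$ for all $q\in Q$, and \eqref{eq:add} makes all empirical losses accurate to $\eps_1/8$. Each statement fails with probability at most $\delta/4$. By Lemma~\ref{lem:est}, except with probability $\delta/2$, the model $q^*$ is feasible and
\[
\Inv(\hat q)\le(1-\gamma/4)(\alpha+\eta/4)\le\alpha+\eps_2 .
\]
Finally, $L((1-\eps_1/4)v)\le L(v)-\ln(1-\eps_1/4)\le L(v)+\eps_1/3$. Hence
\[
\Loss(\hat q)\le\Loss(\bar q)+\E_pC_\sigma(\bar q,x)+\frac{\eps_1}3\le\Loss(q^*)+\frac{\eps_1}4+\frac{\eps_1}4+\frac{\eps_1}3,
\]
which is at most $\Loss(q^*)+\eps_1$. \qed

\subsection{Proof of Theorem~\ref{thm:vc}}

We use the $\eps$-net theorem~\cite{BEHW89}. There is a constant $C_0$ such that, for any distribution and any family of sets of VC dimension at most $d$, a sample of size at least $C_0\rho^{-1}(d\ln(2/\rho)+\ln(1/\delta))$ meets every set of probability at least $\rho$, except with probability $\delta$. The family $\{\Supp(q)\cap I:q\in Q\}$ has VC dimension at most $d$.

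Let $R=\lceil32M/\eps_1\rceil$ and $\lambda=\lfloor\log_2R\rfloor+1$. For $i\in[R]$ let $B_i=\{i-2^v+1,\dots,i\}$, where $2^v$ is the largest power of two dividing $i$. Blocks of equal length are disjoint, so $\sum_i|B_i|\le\lambda R$. By the binary expansion of $j-1$, the set $\{1,\dots,j-1\}$ is a disjoint union of at most $\lambda$ blocks $B_i$ with $i<j$.

Change round $i$ of Algorithm~\ref{alg:full} so that, after computing $q^i$, it queries $|B_i|T$ fresh samples from $\mu_i=|B_i|^{-1}\sum_{l\in B_i}q^l$. Here $T=\Theta(\lambda d\eps_2^{-1}\ln(R/\eps_2))$. The total number of queries is at most $\lambda RT$, as claimed.

The mixture $\mu_i$ is fixed before these samples are drawn. Apply the $\eps$-net theorem conditionally on the past, with $\rho=\eps_2/(16\lambda|B_i|)$ and $\delta=1/(16R)$. With probability at least $15/16$, for all $i<j$,
\[
\sum_{l\in B_i}q^l(\Supp(q^j)\cap I)=|B_i|\,\mu_i(\Supp(q^j)\cap I)\le\frac{\eps_2}{16\lambda},
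\]
because $\Supp(q^j)$ avoids the invalid samples of round $i$. Summing over the blocks that partition $\{1,\dots,j-1\}$ gives \eqref{eq:sum}. The rest of the proof of Lemma~\ref{lem:full-inv} is unchanged. So is the proof of Lemma~\ref{lem:full-loss}, with the definition of $P_0$ in place of \eqref{eq:add}. \qed

\end{document}
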